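\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\title{A Short Proof of Asymptotic Decoupling in Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{Question}{Question}
\newtheorem*{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression of $Y$ on a linearly transformed input $UX$ has a minimum value $J(U,\lambda)$. Li and Ruan found the limit of this value when $U$ converges on a subspace $W$ and diverges transversally to it. Each atom of the law of $X$ modulo $W$ contributes its own regression problem on $W$, and the rest of the data is not fitted at all.

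We give a short, self-contained proof of their theorem in its full generality. Testing two Euler-Lagrange equations against each other gives an exact formula for the difference between $J(U,\lambda)$ and the claimed limit, and this difference tends to zero by dominated convergence. The formula also gives an explicit error bound, the limit points of $J$ along arbitrary sequences, and the first variation formula.
\end{abstract}

\section{Introduction}

\subsection{Kernel learning problem}

Fix a Euclidean space $V\simeq\R^d$, a translation invariant \emph{reproducing kernel Hilbert space} (RKHS) $\cH$ on $V$ with kernel $K$, and a number $\lambda>0$. The data is a random pair $(X,Y)\in V\times\C$, about which we assume only that $\E[|Y|^2]<+\infty$. The \emph{kernel learning problem} of Li and Ruan \cite{LR} concerns the function
\[
J(U,\lambda)=\min_{f\in\cH}\Big(\frac12\E[|Y-f(UX)|^2]+\frac\lambda2\norm{f}_\cH^2\Big),\qquad U\in\End(V).
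\]
One would like to minimize it over $U$. Since $\End(V)$ is not compact, this requires knowing how $J$ behaves at infinity.

\begin{Question}
Let $U$ converge on a subspace $W\subset V$ and diverge in the remaining directions. What is the limit of $J(U,\lambda)$?
\end{Question}

Their main theorem \cite[Theorem 3.6]{LR} says that the limit is a sum of independent regression problems on $W$, one for each atom of the law of $X$ on $V/W$, plus the cost of predicting zero on the non-atomic part. The purpose of this paper is to give a simpler proof.

\subsection{Overview of this paper}

The minimizers $f_U$ generally have no norm limit in $\cH$, since they consist of bumps that drift apart. We therefore work with the \emph{residual} $Y-f_U(UX)$. It solves a linear equation in which $U$ enters only through the function $v\mapsto K(Uv)$, and this function has a pointwise limit, supported on $W$. The limit is discontinuous, but the equation still makes sense for it. The key observation is that the residuals of the problems on the atoms, put side by side, solve this limiting equation.

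The paper is arranged as follows.
\begin{enumerate}
\item Section \ref{sect:krr} derives the equation for the residual (Lemma \ref{lem:EL}) and an identity comparing two such equations (Lemma \ref{lem:comparison}).

\item Section \ref{sect:asymptotic} states and proves the main theorem (Theorem \ref{thm:main}). The proof uses only these two lemmas and is complete at the end of Section \ref{sect:proof}. The rest of the section treats the fitted values and arbitrary sequences of $U$.

\item Section \ref{sect:rot} obtains the first variation formula \cite[Theorem 4.2]{LR} from the same identity.
\end{enumerate}

No result of \cite{LR} is assumed. The tools are the theorems of Riesz and Fubini, the Riemann-Lebesgue lemma, Cauchy-Schwarz and dominated convergence.

\subsection{Related Work}

The only earlier proof of the main theorem that we know is in \cite[Section 3]{LR}. It solves an optimal interpolation problem on parallel affine subspaces, one frequency at a time, and proves an asymptotic orthogonality inequality for the solution. It then bounds $\limsup J$ using translated extensions of the reduced minimizers, and bounds $\liminf J$ by separate arguments for the atomic and non-atomic parts. Both bounds truncate to finitely many atoms and require a second limit. The proof below needs no extension or interpolation, no orthogonality in $\cH$ and no truncation, and it gives both bounds at once.

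Several of our ingredients do occur in \cite{LR}. The integral equation for finite $U$ is their Proposition 2.6. Their Proposition 2.8 is the analogue of our estimate \eqref{eqn:rate} for two finite matrices. Their Lemma 3.13 applies dominated convergence to $K(U(X-X'))$ on the non-atomic part. What we add is the identification of the entire decoupled problem with a single equation for the limiting kernel, so that an estimate of this type proves the whole theorem.

Lemma \ref{lem:EL} is standard; see Cucker and Smale \cite{CS}. Lemma \ref{lem:comparison} is the classical second resolvent identity, written without inverses. For finite samples, the resolvent formula for the minimum value can be found in Zhdanov and Kalnishkan \cite[Theorem 1]{ZK}. Stability under a change of kernel is also a familiar theme \cite{CMT,KC}. Chen, Li, Liu and Ruan \cite[Appendix B]{CLLR} use a two-point distribution, similar to Example \ref{eg:two}, to show that minimizing sequences can escape to infinity. For coordinatewise rescalings, first variation formulas in terms of residuals were proved by Ruan, Liu and Jordan \cite[Proposition 4]{RLJ21}, \cite[Theorem 1]{RLJ25}.

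\section{Kernel ridge regression problem}\label{sect:krr}

\subsection{Translation invariant RKHS}\label{sect:rkhs}

We use the setting of \cite{LR}. Let $k_V>0$ be a function on $V^*$ with $\int k_V\,d\omega=1$. The Hilbert space $\cH$ consists of the functions
\[
f(x)=\int_{V^*}\hat f(\omega)e^{2\pi i\langle x,\omega\rangle}d\omega
\quad\text{with}\quad
\norm{f}_\cH^2=\int_{V^*}\frac{|\hat f|^2}{k_V}\,d\omega<+\infty.
\]
Cauchy-Schwarz gives $\sup|f|\le\int|\hat f|\le\norm{f}_\cH$. The kernel
\[
K(x)=\int_{V^*}k_V(\omega)e^{2\pi i\langle x,\omega\rangle}d\omega
\]
is continuous, satisfies $|K|\le1$ and $K(-x)=\overline{K(x)}$, and vanishes at infinity by Riemann-Lebesgue. The Fourier transform of $K(\cdot-x)$ is $k_V(\omega)e^{-2\pi i\langle x,\omega\rangle}$, so
\begin{equation}\label{eqn:reproducing}
f(x)=(f,K(\cdot-x))_\cH,\qquad f\in\cH.
\end{equation}

\begin{Notation}
For random variables we write $(r,s)=\E[r\bar s]$ and $\norm{r}^2=(r,r)$. A prime marks the same random variable on a second, independent copy of the probability space. The symbol $\E'$ integrates over that copy only, while $\E$ integrates over everything. For a bounded Borel function $\kappa$ on $V$, put $\norm{\kappa}_*=\E[|\kappa(X-X')|^2]^{1/2}$. By Cauchy-Schwarz and independence,
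\begin{equation}\label{eqn:CS}
\big|\E[\kappa(X-X')\,r'\bar s]\big|\le\norm{\kappa}_*\norm{r}\norm{s}.
\end{equation}
\end{Notation}

\subsection{Euler-Lagrange equation}

\begin{lem}\label{lem:EL}
(Euler-Lagrange) Let $\xi$ be a random variable in $V$, and let $\chi$ be the indicator of an event. The functional
\[
\frac12\E[\chi|Y-f(\xi)|^2]+\frac\lambda2\norm{f}_\cH^2
\]
has a unique minimizer $f\in\cH$. If $r=\chi\cdot(Y-f(\xi))$, then the minimum value is $\frac12(r,Y)$, and
\[
\norm{r}\le\norm{\chi Y},\qquad \lambda f(x)=\E[K(x-\xi)\,r]\quad\text{for all }x\in V.
\]
\end{lem}

\begin{proof}
The quadratic part of the functional is the square of a Hilbert norm equivalent to $\norm{\cdot}_\cH$, and the linear part is bounded. By Riesz representation there is a unique minimizer, characterized by
\[
\lambda(f,h)_\cH=(r,h(\xi)),\qquad h\in\cH.
\]
Taking $h=K(\cdot-x)$ gives the formula for $\lambda f(x)$, by \eqref{eqn:reproducing}. Taking $h=f$ shows that twice the minimum is
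\[
\norm{r}^2+\lambda\norm{f}_\cH^2=(r,r+f(\xi))=(r,Y),
\]
since $r=0$ where $\chi=0$. Comparison with the zero function bounds this quantity by $\norm{\chi Y}^2$.
\end{proof}

\begin{Def}
Let $\kappa:V\to\C$ be a bounded Borel function with $\kappa(-v)=\overline{\kappa(v)}$. A square integrable random variable $r$ is a \emph{residual for $\kappa$} if, almost surely,
\begin{equation}\label{eqn:residual}
\lambda(Y-r)=\E'[\kappa(X-X')\,r'].
\end{equation}
\end{Def}

Apply Lemma \ref{lem:EL} with $\chi=1$ and $\xi=UX$, and call the minimizer $f_U$. Evaluating at $x=UX$ shows that $r_U=Y-f_U(UX)$ is a residual for $\kappa_U(v)=K(Uv)$. Moreover
\begin{equation}\label{eqn:rU}
2J(U,\lambda)=(r_U,Y),\qquad\norm{r_U}\le\norm{Y}.
\end{equation}

\begin{lem}\label{lem:comparison}
(Comparison identity) If $r$ is a residual for $\kappa$ and $s$ is a residual for $\eta$, then
\[
\lambda\big((r,Y)-(Y,s)\big)=\E[(\eta-\kappa)(X-X')\,r'\bar s].
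\]
\end{lem}

\begin{proof}
The left side is $\lambda(r,Y-s)-\lambda(Y-r,s)$. By \eqref{eqn:residual}, this equals
\[
\E[\eta(X'-X)\,r\,\overline{s'}]-\E[\kappa(X-X')\,r'\bar s].
\]
Now exchange the two copies in the first term.
\end{proof}

\section{Asymptotic regime}\label{sect:asymptotic}

Let $V=W\oplus W'$ be an orthogonal decomposition, with components $x=(x_W,x_{W'})$. As in \cite{LR}, consider a sequence of endomorphisms, with its index $k$ left implicit, such that
\begin{equation}\label{eqn:regime}
U=\begin{bmatrix}U_{11}&U_{12}\\0&U_{22}\end{bmatrix},\qquad
U_{11}\to U_{11}^\infty\in\End(W),\qquad
|U_{22}y|\ge\Lambda_k|y|\quad(y\in W'),
\end{equation}
where $\Lambda_k\to+\infty$. Nothing is required of $U_{12}$, and $U_{11}^\infty$ may be singular.

\subsection{Dimensionally reduced minimization problems}

Let $\cH_W$ be the RKHS on $W$ built as in Section \ref{sect:rkhs} from the marginal density
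\[
k_W(\omega_W)=\int_{W'^*}k_V(\omega_W,\omega_{W'})\,d\omega_{W'}.
\]
By Fubini, $k_W$ is positive and finite almost everywhere, it has integral one, and \emph{the kernel of $\cH_W$ is the restriction of $K$ to $W$}. For $W=0$ we have $\cH_W=\C$.

Let $a_1,a_2,\ldots$ be the atoms of the law of $X_{W'}$. This list may be empty, finite or infinite. Put $\chi_i=\1_{X_{W'}=a_i}$ for $i\ge1$, and $\chi_0=1-\sum_{i\ge1}\chi_i$. The reduced problem on the $i$-th atom is
\[
J_i(U_{11}^\infty,\lambda)=\min_{g\in\cH_W}\Big(\frac12\E[\chi_i|Y-g(U_{11}^\infty X_W)|^2]+\frac\lambda2\norm{g}_{\cH_W}^2\Big).
\]

\begin{thm}\label{thm:main}
(Asymptotic value; Li and Ruan \cite[Theorem 3.6]{LR}) For every sequence satisfying \eqref{eqn:regime},
\[
\lim_{k\to+\infty}J(U,\lambda)=J_\infty:=\frac12\E[\chi_0|Y|^2]+\sum_{i\ge1}J_i(U_{11}^\infty,\lambda).
\]
\end{thm}

\subsection{Proof of the main theorem}\label{sect:proof}

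\begin{proof}
\emph{Step 1: The limiting kernel.} If $v\in W$, then $Uv\to U_{11}^\infty v$. If $v\notin W$, then $|Uv|\ge\Lambda_k|v_{W'}|\to+\infty$. Since $K$ is continuous and vanishes at infinity,
\[
\kappa_U(v)\to\kappa_\infty(v):=\1_{v\in W}\,K(U_{11}^\infty v_W)\qquad\text{for every }v\in V.
\]
As $|\kappa_U|\le1$, dominated convergence gives $\norm{\kappa_U-\kappa_\infty}_*\to0$.

\medskip
\emph{Step 2: The limiting residual.} For each $i\ge1$, apply Lemma \ref{lem:EL} to $\cH_W$, with $\chi=\chi_i$ and $\xi=U_{11}^\infty X_W$. Let $g_i$ be the minimizer, and set
\[
r_i=\chi_i\cdot(Y-g_i(\xi)),\qquad r_\infty=\chi_0Y+\sum_{i\ge1}r_i.
\]
The summands have disjoint supports and $\norm{r_i}\le\norm{\chi_iY}$. Hence the series converges in $L^2$, and adding up the conclusions of the lemma gives
\begin{equation}\label{eqn:rinfty}
2J_\infty=(r_\infty,Y),\qquad\norm{r_\infty}\le\norm{Y}.
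\end{equation}

We check that $r_\infty$ is a residual for $\kappa_\infty$. Where $X_{W'}=a_i$, we have $\kappa_\infty(X-X')=\chi_i'K(\xi-\xi')$, so
\[
\E'[\kappa_\infty(X-X')\,r_\infty']=\E'[K(\xi-\xi')\,r_i']=\lambda g_i(\xi)=\lambda(Y-r_\infty).
\]
Where the value of $X_{W'}$ is not an atom, $X'_{W'}$ takes this value with probability zero, and $r_\infty=Y$. There both sides of \eqref{eqn:residual} vanish.

\medskip
\emph{Step 3: Comparison.} Since $J_\infty$ is real, \eqref{eqn:rU}, \eqref{eqn:rinfty} and Lemma \ref{lem:comparison} give the exact formula
\[
J(U,\lambda)-J_\infty=\frac1{2\lambda}\E[(\kappa_\infty-\kappa_U)(X-X')\,r_U'\,\overline{r_\infty}].
\]
By \eqref{eqn:CS},
\begin{equation}\label{eqn:rate}
|J(U,\lambda)-J_\infty|\le\frac{\E[|Y|^2]}{2\lambda}\norm{\kappa_U-\kappa_\infty}_*,
\end{equation}
and the right side tends to zero by Step 1.
\end{proof}

\subsection{Asymptotic nature of the fitted values}

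So far we have not needed the residuals to converge. They do converge, by the coercivity argument of \cite[Proposition 2.6, Lemma 2.7]{LR}, which we repeat with one of the two kernels allowed to be discontinuous.

\begin{lem}\label{lem:stability}
(Stability) If $s$ is a residual for $\eta$, then for every $U\in\End(V)$,
\[
\norm{r_U-s}\le\lambda^{-1}\norm{\kappa_U-\eta}_*\norm{s}.
\]
\end{lem}

\begin{proof}
Put $z=r_U-s$. Subtracting the two equations \eqref{eqn:residual} and pairing with $z$ gives
\[
\lambda\norm{z}^2+\E[\kappa_U(X-X')\,z'\bar z]=\E[(\eta-\kappa_U)(X-X')\,s'\bar z].
\]
The second term on the left equals $\int|\E[ze^{-2\pi i\langle UX,\omega\rangle}]|^2k_V\,d\omega\ge0$. Apply \eqref{eqn:CS} to the right side.
\end{proof}

Taking $s=r_\infty$, we obtain the following.

\begin{cor}
(Limit of the fitted values) Under \eqref{eqn:regime},
\[
\Big\lVert f_U(UX)-\sum_{i\ge1}\chi_i\,g_i(U_{11}^\infty X_W)\Big\rVert\le\lambda^{-1}\norm{Y}\norm{\kappa_U-\kappa_\infty}_*\to0.
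\]
\end{cor}

\subsection{Arbitrary sequences}

The hypothesis \eqref{eqn:regime} was used only to find the pointwise limit of $\kappa_U$. Such a limit always exists along a subsequence, so the same proof describes every limit point of $J$.

\begin{cor}\label{cor:arbitrary}
(All limit values) Every sequence in $\End(V)$ has a subsequence with the following property: for some subspace $W\subset V$ and some $L\in\Hom(W,V)$,
\[
Uv\to Lv\quad(v\in W),\qquad|Uv|\to+\infty\quad(v\notin W).
\]
Along any sequence with this property, with $\chi_i$ defined using $W'=W^\perp$,
\[
J(U,\lambda)\to\frac12\E[\chi_0|Y|^2]+\sum_{i\ge1}\min_{f\in\cH}\Big(\frac12\E[\chi_i|Y-f(LX_W)|^2]+\frac\lambda2\norm{f}_\cH^2\Big).
\]
\end{cor}

\begin{proof}
For any subsequence, the vectors $v$ for which $Uv$ stays bounded form a subspace. Choose a subsequence for which this subspace $W$ has the largest dimension. Then $|Uv|\to+\infty$ for $v\notin W$, since otherwise a further subsequence would give a larger subspace. After one more extraction, $U|_W$ converges to some $L$.

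For the second claim, follow Section \ref{sect:proof} with $L$ in place of $U_{11}^\infty$ and $\cH$ in place of $\cH_W$.
\end{proof}

\subsection{Discussions}

\begin{enumerate}
\item The contrast between discrete and continuous variables can be read off from $\kappa_\infty$. Two independent samples interact in the limit only if they agree modulo $W$, and almost surely this happens only on the atoms. A singular continuous part needs no special treatment.

\item The estimate \eqref{eqn:rate} holds for every term of the sequence, and its constant does not depend on the number or the masses of the atoms. The next example shows that the power of $\norm{\kappa_U-\kappa_\infty}_*$ cannot be improved.
\end{enumerate}

\begin{eg}\label{eg:two}
(Two atoms) Take $V=\R$, $W=0$ and $K(x)=e^{-x^2}$. Let $X$ be uniform on $\{0,1\}$, let $Y=1$, and write $t=K(U)$. Equation \eqref{eqn:residual} gives $r_U=2\lambda/(2\lambda+1+t)$, so
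\[
J(U,\lambda)-J_\infty=-\frac{\lambda t}{(2\lambda+1)(2\lambda+1+t)},\qquad
\norm{\kappa_U-\kappa_\infty}_*=\frac t{\sqrt2}.
\]
\end{eg}

\begin{rmk}
One might try to reach Theorem \ref{thm:main} through the cluster estimate \cite[Theorem 6.12]{LR}. As stated, that estimate would give $J(U,\lambda)-J_\infty\ge-t^2/\lambda^2$ in Example \ref{eg:two}, which fails for small $t$. The proof of the main theorem in \cite{LR} does not use it.
\end{rmk}

\section{Rotationally invariant kernels}\label{sect:rot}

Suppose now that $K(x)=\cK(|x|^2)$, so that $\cK$ is real valued. Then $\kappa_U(v)=\cK(|v|_\Sigma^2)$, where $\Sigma=U^TU$ and $|v|_\Sigma=|Uv|$. By Lemma \ref{lem:stability} and \eqref{eqn:rU}, both $r_U$ and $J(U,\lambda)$ depend on $U$ only through $\Sigma$. We denote them by $r_\Sigma$ and $\cJ(\Sigma;\lambda)$.

\subsection{First variation formula}

\begin{thm}\label{thm:variation}
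(First variation; compare \cite[Theorem 4.2]{LR}) Suppose that $\cK$ is $C^1$ on $(0,\infty)$ and that $M=\sup_{t>0}t|\cK'(t)|$ is finite. Then $\cJ$ is differentiable at every positive definite $\Sigma$, and
\[
D_\Sigma\cJ(\Sigma;\lambda)=-\frac1{2\lambda}\E\big[r_\Sigma\,\overline{r_\Sigma'}\,\cK'(|X-X'|_\Sigma^2)\,(X-X')\otimes(X-X')\big],
\]
where the integrand is taken to be zero when $X=X'$.
\end{thm}

\begin{proof}
Let $A\ne0$ be a symmetric form of size $\epsilon=\sup_{v\ne0}|A(v,v)|/|v|_\Sigma^2\le\frac12$. Put
\[
\Delta_A(v)=\cK(|v|_{\Sigma+A}^2)-\cK(|v|_\Sigma^2),\qquad
\ell_A(v)=\cK'(|v|_\Sigma^2)A(v,v),\qquad\ell_A(0)=0.
\]
Then $|\ell_A|\le M\epsilon$, and $|\Delta_A|\le2M\epsilon$ by the mean value theorem. As $A\to0$, we have $(\Delta_A-\ell_A)/\epsilon\to0$ pointwise, so $\norm{\Delta_A-\ell_A}_*=o(\epsilon)$ by dominated convergence. Lemma \ref{lem:stability} gives $\norm{r_{\Sigma+A}-r_\Sigma}=O(\epsilon)$. Hence, by Lemma \ref{lem:comparison} and \eqref{eqn:CS},
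\[
\begin{split}
2\lambda\big(\cJ(\Sigma+A;\lambda)-\cJ(\Sigma;\lambda)\big)
&=-\E[\Delta_A(X-X')\,r_{\Sigma+A}'\,\overline{r_\Sigma}]\\
&=-\E[\ell_A(X-X')\,r_\Sigma'\,\overline{r_\Sigma}]+o(\epsilon).
\end{split}
\]
Since $\ell_A$ is even, exchanging the two copies gives the formula.
\end{proof}

\subsection{Discussions}

The hypotheses of \cite[Theorem 4.2]{LR} imply those of Theorem \ref{thm:variation}. There $\cK'$ is continuous on $(0,\infty)$ and $t\cK'(t)\to0$ as $t\to0$. For large $t$, it is assumed that either $t|\cK'(t)|$ is bounded or $|\cK'|$ is decreasing. In the second case the mean value theorem gives, for large $t$,
\[
\frac t2|\cK'(t)|\le|\cK(t)-\cK(t/2)|\le2.
\]
So $M$ is finite in both cases, and the additional integrability hypothesis made there can be dropped.

\end{document}
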